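# Optimal Convergence Rates for Multilinear Sparse Logistic Regression with $\ell_0$-constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilinear sparse logistic regression with $\ell_0$-constraints ($\ell_0$-MLSR) is a nonconvex and nonsmooth model for classifying tensor data. Yang and Min showed that their method APALM$^+$ converges to a critical point of this model, with objective error $O(N^{-1/(1-2\theta)})$ after $N$ steps when the Kurdyka–Łojasiewicz (KŁ) exponent is $\theta\in(0,1/2)$. This is also the rate without momentum. We propose Proximal Alternating Linearized Minimization with Adaptive Horizon (PALM-AH), a first-order method whose momentum coefficients may approach one. It is globally convergent. Without knowing $\theta$, it attains the rate $O(N^{-2/(1-2\theta)})$ for $1/4\le\theta<1/2$ and $O(N^{-3/(2-5\theta)})$ for $0<\theta<1/4$. Both rates are optimal among dimension-free rates of deterministic first-order methods, even for quartic polynomials. The method also finds an $\varepsilon$-critical point with $O(\varepsilon^{-5/3})$ evaluations, with no logarithmic factor. On an explicit $\ell_0$-MLSR instance, the error of APALM$^+$ is at least of order $N^{-2}$, while that of PALM-AH is $O(N^{-4})$.

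## I. Introduction

Logistic regression is a basic tool for classification. When the observations are images or other multiway arrays, its multilinear version assigns one weight vector to each mode, which preserves the array structure and needs few parameters [2], [3]. Yang and Min [1] bounded the number of nonzero entries in each weight vector, obtaining the $\ell_0$-MLSR model. Their solver APALM$^+$ adds adaptive extrapolation to proximal alternating linearized minimization (PALM) [4]. Their main theorems give convergence of the whole sequence and a rate determined by the KŁ exponent $\theta$.

However, that rate has the same order as the rates of methods without momentum [4], [5]. The same is true of the analysis in [6], on which [1] relies, and of the recent extension [7]. Both [1] and [7] require the momentum to stay eventually below a constant smaller than one. For sparsity constraints, Alcantara and Lee [8] extrapolate within a fixed support, an idea we also use, and [9] uses second-order steps on the support. For objectives that have only a Lipschitz gradient, lower bounds under Łojasiewicz-type inequalities obstruct acceleration [10], [11].

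Acceleration is known in three related settings. For convex functions, restarting gives the rate $N^{-2/(1-2\theta)}$ [12], [13]. For $\theta=1/2$, tuned momentum accelerates convergence near a minimizer of a $C^2$ function [14]. For unconstrained nonconvex functions with a Lipschitz third derivative, Carmon, Duchi, Hinder and Sidford [15] find an $\varepsilon$-critical point in $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations, and [16] gives a parameter-free version. Zhou [18] proved the lower bound $\Omega(\varepsilon^{-5/3})$. The logarithm has been removed from the corresponding $\varepsilon^{-7/4}$ bound for Lipschitz Hessians [17], but, to our knowledge, not from the $\varepsilon^{-5/3}$ bound. We know of no first-order result giving accelerated rates and convergent iterates for general nonconvex objectives with $\theta<1/2$.

To close this gap, we replace the single extrapolation of APALM$^+$ by a run of momentum steps and adapt the length of the run. Our contributions are as follows.

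(1) We propose PALM-AH and prove that its whole sequence converges to a critical point, with no uniform bound below one on the momentum (Theorem 5).

(2) We improve the rate of [1] for every $\theta\in(0,1/2]$ (Theorem 6 and Table I). We also remove the logarithm from the bound of [15] (Theorem 4).

(3) We show that APALM$^+$ does not attain the new rates (Theorem 7), and that the new sublinear rates are optimal (Theorem 8).

**Table I. Objective error on $\ell_0$-MLSR after $N$ evaluations ($C$ is the KŁ constant)**

| KŁ exponent | APALM$^+$ [1] | PALM-AH |
|---|---|---|
| $\theta=1/2$ | linear, time constant $O(1+C^2)$ | linear, time constant $O(1+C)$ |
| $1/4\le\theta<1/2$ | $N^{-1/(1-2\theta)}$ | $N^{-2/(1-2\theta)}$ |
| $0<\theta<1/4$ | $N^{-1/(1-2\theta)}$ | $N^{-3/(2-5\theta)}$ |

## II. Symbol definitions and preliminaries

Table II lists the notation. All vector norms other than $\|\cdot\|_0$ are Euclidean. The letter $c$ denotes a positive absolute constant that may change between occurrences.

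**Table II. Notation**

| Notation | Definition |
|---|---|
| $z=(w_1,\dots,w_{p+1})$ | blocks $w_i\in\mathbb R^{d_i}$, where $w_{p+1}=b$ is the bias |
| $s_i$ | sparsity levels, $1\le s_i\le d_i$, with $s_{p+1}=d_{p+1}=1$ |
| $\Omega$ | the set where $\lVert w_i\rVert_0\le s_i$ for all $i$ |
| $J$ | equal to a $C^1$ function $H$ on $\Omega$, and to $+\infty$ elsewhere |
| $P_s$ | the set-valued projection keeping $s$ entries of largest magnitude |
| $P_V$ | the orthogonal projection onto a subspace $V$ |
| $B_R$ | the closed ball of radius $R$ about the origin |
| $\partial J$ | the limiting subdifferential |

### A. Notation and preliminaries for nonconvex analysis

**Definition 1.** A *support subspace* is obtained by choosing exactly $s_i$ coordinates in each block $i$ and setting the others to zero. The set $\Omega$ is the union of these finitely many subspaces.

**Lemma 1.** For $z\in\Omega$,
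$$\operatorname{dist}(0,\partial J(z))=\min_{V\ni z}\|P_V\nabla H(z)\|,$$
where $V$ ranges over support subspaces.

*Proof.* We show that $\partial J(z)=\bigcup_{V\ni z}(\nabla H(z)+V^\perp)$. Every Fréchet subgradient at a point $z'\in V$ lies in $\nabla H(z')+V^\perp$. Taking limits along a subsequence with fixed $V$ gives one inclusion.

If all the chosen coordinates of $z'\in V$ are nonzero, then $\Omega$ coincides with $V$ near $z'$, so the Fréchet subdifferential is all of $\nabla H(z')+V^\perp$. Such points are dense in $V$, which gives the other inclusion. ∎

**Definition 2.** The function $J$ has the *KŁ property* at $z^*\in\Omega$ if
$$\phi'(J(z)-J(z^*))\operatorname{dist}(0,\partial J(z))\ge1\tag{1}$$
for all $z$ near $z^*$ with $0<J(z)-J(z^*)<\eta$. Here $\eta>0$, and $\phi$ is continuous and concave on $[0,\eta)$, vanishes at $0$, and is $C^1$ with $\phi'>0$ on $(0,\eta)$. If $\phi(t)=Ct^\theta/\theta$ with $\theta\in(0,1]$, we say that $J$ has *exponent* $\theta$ and *constant* $C$. This is the convention for $\theta$ used in [1]. Inequality (1) then reads
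$$(J(z)-J(z^*))^{1-\theta}\le C\operatorname{dist}(0,\partial J(z)).\tag{2}$$

**Proposition 1** ([4, Lemma 6]). Suppose $J$ equals a constant $J^*$ on a compact set $Z$ and has the KŁ property at each point of $Z$. Then there are a single $\phi$ and a single $\eta$ such that (1), with $J(z^*)=J^*$, holds for all $z$ in a neighborhood of $Z$ with $0<J(z)-J^*<\eta$.

**Assumption 1.** Let $z^0\in\Omega$ and $q\in\{2,3,4\}$. There are positive constants $R,L,M$ such that:

(i) The level set $\mathcal L=\{J\le J(z^0)\}$ lies in $B_R$. The gradient $\nabla H$ is $L$-Lipschitz on $B_{7R}$, and $\|\nabla H\|\le LR$ on $B_R$.

(ii) If $q\ge3$, then $H\in C^{q-1}$ and $\nabla^{q-1}H$ is $M$-Lipschitz on $B_{7R}$ in operator norm.

(iii) $J$ has the KŁ property at every point of $\Omega$.

We write $\sigma=(3q-2)/(2q-2)$. Thus $\sigma=2,\ 7/4,\ 5/3$ for $q=2,3,4$.

## III. Proposed PALM-AH framework

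### A. Problem statement

Let $\mathcal X_1,\dots,\mathcal X_n$ be tensors of order $p$ with labels $Y_l\in\{-1,1\}$. Assume that both labels occur and that all $\lambda_i>0$. The $\ell_0$-MLSR problem is to minimize $J$ with
$$H(z)=\sum_{l=1}^n\log\Big(1+e^{-Y_l(\mathcal X_l\times_1w_1\cdots\times_pw_p+b)}\Big)+\sum_{i=1}^p\frac{\lambda_i}2\|w_i\|^2.\tag{3}$$

**Theorem 1.** For every $z^0\in\Omega$, problem (3) satisfies Assumption 1 with $q=4$. At each point of $\Omega$ it has some exponent $\theta\in(0,1/2]$.

*Proof.* On a level set, the quadratic terms bound $w_1,\dots,w_p$. One sample from each class then bounds $b$. Since $H$ is real analytic, (i) and (ii) hold for large $L$ and $M$.

Fix $z^*\in\Omega$. Łojasiewicz's gradient inequality [22] says that an analytic function $f$ satisfies $|f-f(z^*)|^{1-\theta}\le C\|\nabla f\|$ near $z^*$, for some $C$ and some $\theta\in(0,1/2]$. Apply it to $H|_V$ for each $V\ni z^*$, and take the smallest $\theta$ and the largest $C$. The other support subspaces miss a neighborhood of $z^*$, so Lemma 1 gives (2). ∎

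### B. The proposed PALM-AH algorithm

Each iteration consists of a momentum phase of length at most $K$, called the *horizon*, followed by one PALM sweep.

**Algorithm 1: Momentum phase with input $(z,K)$**

1. Choose a support subspace $V\ni z$. Set
$$f=H|_V,\qquad \mu=L/K^2,\qquad f_\mu(x)=f(x)+\tfrac\mu2\|x-z\|^2,$$
with gradients taken within $V$. Call a pair $(u,y)$ a *witness* if
$$f_\mu(u)<f_\mu(y)+\langle\nabla f_\mu(y),u-y\rangle.$$
2. Set $x_{-1}=x_0=z$ and
$$\gamma_t=\tfrac12\big(2+\sqrt{K-t}\big)^2,\qquad \beta_0=0,\qquad \beta_t=\frac{\gamma_t-1}{\gamma_{t-1}}\quad(t\ge1).$$
3. For $t=0,\dots,K-1$, set $y_t=x_t+\beta_t(x_t-x_{t-1})$. If $(x_t,y_t)$ is a witness, leave the loop. Otherwise set $x_{t+1}=y_t-\nabla f_\mu(y_t)/(2L)$.
4. If $x_K$ was computed, test also the pairs $(x_K,y_t)$ for $0\le t<K$. Let $\mathcal C$ be the set of computed points $x_t$.
5. If no witness was found, the phase *succeeds*. Record $\hat z=x_K$ and $g=\|\nabla f(x_K)\|$.
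6. If a witness $(u,y)$ was found, the phase *fails*. Put
$$\varrho=\max_{x\in\mathcal C}\|x-z\|,\qquad e=\frac{y-u}{\|y-u\|}.$$
Try $\eta=R,R/2,R/4,\dots$ while $\eta\ge8\varrho$. As soon as one of the points $y\pm\eta e$ has $f$-value at most $f(z)-\mu\eta^2/8$, add it to $\mathcal C$ and stop trying.
7. Return $\tilde z\in\arg\min_{x\in\mathcal C}f(x)$.

**Algorithm 2: PALM-AH**

Set $K_0=1$ and $j=0$, and write $G_j=2^{-j}LR$. For $k=0,1,\dots$:

1. Run Algorithm 1 on $(z^k,K_k)$. It produces $\mathcal C_k$ and $\tilde z^k=(\tilde w_1,\dots,\tilde w_{p+1})$, and on success also $\hat z^k$ and $g_k$.
2. For $i=1,\dots,p+1$, choose
$$w_i^{k+1}\in P_{s_i}\Big(\tilde w_i-\tfrac1{2L}\nabla_{w_i}H(w_1^{k+1},\dots,w_{i-1}^{k+1},\tilde w_i,\dots,\tilde w_{p+1})\Big).$$
3. Update the horizon:
   - *Doubling.* On success with $g_k>G_j$, set $K_{k+1}=2K_k$.
   - *Halving.* On failure, set $K_{k+1}=K_k/2$.
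   - *Closing.* On success with $g_k\le G_j$, set $K_{k+1}=1$ and increase $j$ by one.

We measure work by $N_k=K_0+\dots+K_k$.

**Remark 1.** (i) Iteration $k$ uses at most $K_k+1$ gradients and one sweep. For $q\ge3$ it uses $O(K_k)$ function values, by Theorem 2(ii). Thus $N_k$ bounds the number of evaluations up to a constant factor, and is directly comparable with the iteration count of APALM$^+$. Step 4 of Algorithm 1 can be done by repeating the loop, so only a fixed number of vectors need be stored.

(ii) The method uses $L$ and $R$. It does not use $\theta$, $C$, $M$, $q$ or the limiting objective value.

(iii) Regularizing, testing convexity and exploiting a witness are ideas of [15]. The decreasing momentum schedule is a closed-form variant of the schedules designed to make gradients small in convex optimization [19], [20]. Using it on the regularized function removes the logarithm. The horizon rule yields convergence of the iterates and adaptation to $\theta$.

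## IV. Convergence Analysis

Assumption 1 holds throughout this section. Put $\Delta_k=J(z^k)-J(z^{k+1})$. *Epoch* $j$ is the set $I_j$ of iterations that use the threshold $G_j$, and $D_j=\sum_{k\in I_j}\Delta_k$ is its total decrease. We establish three properties.

**Property 1.** (i) The decrease $\Delta_k$ controls the step length, and a failed phase gives a decrease bounded below in terms of $K_k$.

(ii) In a successful phase, the decrease controls a subgradient.

(iii) The KŁ inequality turns these estimates into finite length and accelerated rates.

### A. Sufficient decrease of the objective function

**Theorem 2.** Algorithm 1 terminates and never fails when $K=1$, so Algorithm 2 is well defined. Moreover:

(i) For every $x\in\mathcal C_k\cup\{z^{k+1}\}$,
$$\Delta_k\ge\frac{L}{64K_k^2}\|x-z^k\|^2.$$

(ii) Let $q\ge3$ and $\eta_1=\min\{R,(L/(4M))^{1/(q-2)}\}$. If phase $k$ fails, it tries at most $2+\log_2(RK_k^2/\eta_1)$ radii, and
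$$\Delta_k\ge\frac{L\eta_1^2}{512}K_k^{-2q/(q-2)}.$$

*Proof.* See Appendix A.

### B. Subgradient bound for the objective gap

**Theorem 3.** Let $c_0=2\cdot10^6$. If phase $k$ succeeds, then $J(z^{k+1})\le J(\hat z^k)\le J(z^k)$ and
$$\operatorname{dist}(0,\partial J(\hat z^k))^2\le g_k^2\le\frac{c_0L\Delta_k}{K_k^2}.$$

*Proof.* See Appendix B.

Theorems 2 and 3 bound the work in each epoch.

**Theorem 4.** Every epoch is finite, and
$$\sum_{k\in I_j}K_k^2\le1+\frac{5c_0LD_j}{G_j^2},\tag{4}$$
$$\sum_{k\in I_j}K_k\le1+\frac{4\sqrt{c_0LD_j}}{G_j}+\frac{AD_j}{G_j^\sigma}.\tag{5}$$
Here $A=cL^{\sigma-1}\eta_1^{\sigma-2}$ for $q\ge3$, and $A=3c_0L$ for $q=2$.

Consequently, for $0<\varepsilon\le LR$ and $\Delta=J(z^0)-\inf J$, a point with $\operatorname{dist}(0,\partial J)\le\varepsilon$ is found after work at most
$$c\Big(\log\frac{2LR}{\varepsilon}+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{A\Delta}{\varepsilon^\sigma}\Big).\tag{6}$$

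*Proof.* See Appendix C.

**Remark 2.** Theorems 2–4 do not use the KŁ property. If the Lipschitz bounds hold globally and $J$ is bounded below, their proofs need neither the level-set condition nor the bound on $\|\nabla H\|$, and any $R>0$ may be used. For $q=4$ and $R\ge\sqrt{L/(4M)}$, the leading term of (6) is then $c\Delta L^{1/2}M^{1/6}\varepsilon^{-5/3}$. This matches the lower bound of [18] up to a constant.

### C. Global convergence under the KŁ property

**Theorem 5.** We have $\sum_k\|z^{k+1}-z^k\|<\infty$. The sequence $z^k$ converges to a point $z^*$ with $0\in\partial J(z^*)$, and $\max_{x\in\mathcal C_k}\|x-z^*\|\to0$. In addition, for every $i$,
$$w_i^*\in P_{s_i}\big(w_i^*-\nabla_{w_i}H(z^*)/(2L)\big).$$

*Proof.* See Appendix D.

The next theorem is the main result.

**Theorem 6 (Convergence rate).** Suppose that $J$ has exponent $\theta$ and constant $C$ at $z^*$, and let $J^*=J(z^*)$.

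(i) If $\theta=1$, the sequence is eventually constant.

(ii) If $\theta\in[1/2,1)$, then $J(z^k)-J^*$ decays geometrically in $N_k$. For $q\ge3$,
$$J(z^k)-J^*=O\Big(4^{-N_k/(1+8C\sqrt{c_0L})}\Big).$$

(iii) If $\theta\in(0,1/2)$, then
$$J(z^k)-J^*=O(N_k^{-\alpha}),\qquad\|z^k-z^*\|=O(N_k^{-\alpha\theta}),$$
where $1/\alpha=\max\{\frac12-\theta,\ \sigma(1-\theta)-1\}$. For $q=4$, and hence for $\ell_0$-MLSR,
$$\alpha=\begin{cases}\dfrac2{1-2\theta},&\dfrac14\le\theta<\dfrac12,\\[2mm] \dfrac3{2-5\theta},&0<\theta<\dfrac14.\end{cases}\tag{7}$$

If $(J-\min J)^{1-\theta}\le C\operatorname{dist}(0,\partial J)$ on all of $\mathcal L$, then $J^*=\min J$. In that case (iii) holds for all $k$, with constants depending only on $L,R,M,C,\theta$.

*Proof.* See Appendix E.

For $q=2$, part (iii) recovers the exponent $1/(1-2\theta)$ of [1]. For $q=4$, it multiplies that exponent by a factor between $3/2$ and $2$. By Theorem 1, every run on problem (3) therefore has error $O(N_k^{-\alpha})$ for some $\alpha>3/2$.

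## V. Comparison and lower bounds

### A. Comparison with APALM$^+$

The recursion analyzed in [1] applies a PALM sweep at the point $z^k+\beta_k(z^k-z^{k-1})$. Here $0\le\beta_k\le\beta_{\max}<1$, and $\beta_k$ is replaced by zero if the extrapolation increases $J$. The following example shows that a better analysis of that recursion cannot give (7).

**Theorem 7.** In (3), take $p=n=2$, $d_i=s_i=\lambda_i=1$, $\mathcal X_1=Y_1=1$ and $\mathcal X_2=Y_2=-1$.

(i) From every initial point, PALM-AH satisfies $J(z^k)-\min J=O(N_k^{-4})$.

(ii) Fix $\beta_{\max}<1$ and use the step sizes of [1]. For all sufficiently small $\delta>0$, APALM$^+$ started at $z^{-1}=z^0=(\delta,\delta,0)$ satisfies
$$\liminf_{k\to\infty}k^2\big(J(z^k)-\min J\big)>0.$$

*Proof.* See Appendix F.

### B. Optimality among first-order methods

**Theorem 8.** There are absolute constants $R,L,M,C$ with the following property. Let $\theta\in(0,1/2)$ and $N\ge1$. Consider any deterministic method that queries $(H,\nabla H)$ at $N$ points and then outputs a point $z_{\rm out}$. There is a polynomial $H$ of degree at most four such that:

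(i) Assumption 1 holds with $q=4$, $z^0=0$ and $s_i=d_i$.

(ii) $(H-\min H)^{1-\theta}\le C\|\nabla H\|$ on $\mathcal L$.

(iii) $H(z_{\rm out})-\min H\ge c_\theta N^{-\alpha}$, where $\alpha$ is given by (7) and $c_\theta>0$ depends only on $\theta$.

*Proof.* See Appendix G.

The dimension of this polynomial grows with $N$. Theorem 8 thus establishes optimality of dimension-free rates on the class in Assumption 1. It does not exclude faster methods that use the particular form of (3), or whose constants depend on the dimension.

## VI. Conclusion

Adapting the length of a momentum run gives a globally convergent method for $\ell_0$-MLSR whose rate improves on that of APALM$^+$ for every exponent $\theta\le1/2$. For $1/4\le\theta<1/2$ it equals the accelerated rate for convex problems. Below $1/4$ nonconvexity forces a slower rate, which the method also attains. The analysis uses the fact that $\Omega$ is a union of subspaces, and does not cover arbitrary nonsmooth penalties. The constants have not been optimized, and we have not tested the method numerically.

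## Appendix: Proofs for Convergence Analysis

### A. Proof of Theorem 2

*The momentum steps.* We omit the index $k$ and write $v_t=x_t-x_{t-1}$. Note that $0\le\beta_t<1$.

Suppose $x_0,\dots,x_t\in\mathcal L$. Then $y_t\in B_{3R}$ and $\|\nabla f_\mu(y_t)\|\le3LR+4\mu R\le7LR$. Hence $x_{t+1}$, if computed, lies in $B_{7R}$, where $\nabla f_\mu$ is $2L$-Lipschitz. The descent lemma gives
$$f_\mu(x_{t+1})\le f_\mu(y_t)-\|\nabla f_\mu(y_t)\|^2/(4L).$$
Whenever $(u,y_t)$ is not a witness, it follows that
$$f_\mu(x_{t+1})\le f_\mu(u)+L\big(\|y_t-u\|^2-\|x_{t+1}-u\|^2\big).\tag{8}$$
Taking $u=x_t$ shows that $f_\mu(x_t)+L\|v_t\|^2$ does not increase. By induction, every computed $x_t$ lies in $\mathcal L$ and satisfies
$$f(x_t)\le f(z)-\tfrac\mu2\|x_t-z\|^2.\tag{9}$$

For $K=1$, the function $f_\mu$ is convex on $V\cap B_{7R}$, so no witness is found. For a witness $(u,y)$ found by the algorithm, put $\delta=\|y-u\|>0$. Then $\|y-z\|\le3\varrho$ and $\delta\le4\varrho$. In particular $\varrho>0$, so step 6 terminates.

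*Proof of (i).* A point added in step 6 is within $\eta+3\varrho\le2\eta$ of $z$. Together with (9), this gives
$$f(z)-f(\tilde z)\ge\tfrac\mu{32}\|x-z\|^2\qquad(x\in\mathcal C).\tag{10}$$

Consider a block update with displacement $d$, starting from a point of $\mathcal L$. The projection property gives $\langle\nabla_{w_i}H,d\rangle+L\|d\|^2\le0$. Hence $\|d\|\le R$, and the descent lemma shows that $H$ decreases by at least $L\|d\|^2/2$. Summing over the blocks,
$$J(\tilde z)-J(z^{k+1})\ge\tfrac L2\|z^{k+1}-\tilde z\|^2.$$
This and (10) prove (i), since $\|z^{k+1}-z\|^2\le2\|z^{k+1}-\tilde z\|^2+2\|\tilde z-z\|^2$.

*Proof of (ii).* Put $h(t)=f(u+te)$ and $\eta_*=\eta_1K^{-2/(q-2)}$, so that $M\eta_*^{q-2}\le\mu/4$. In terms of divided differences, the witness inequality says
$$h[0,\delta,\delta]=\frac{h(0)-h(\delta)+\delta h'(\delta)}{\delta^2}<-\frac\mu2.$$
Suppose $8\varrho\le\eta\le\eta_*$, and put $t_\pm=\delta\pm\eta$. Then $\eta\ge2\delta$ and $t_-<0<t_+$. The segment joining $y\pm\eta e$ lies in $B_{4R}$. We claim that
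$$\big|h[0,t_-,t_+]-h[0,\delta,\delta]\big|\le M\eta^{q-2}.\tag{11}$$
For $q=3$, both terms are values of $h''/2$ on $[t_-,t_+]$, which gives (11). For $q=4$, replacing one node at a time gives
$$h[0,t_-,t_+]-h[0,\delta,\delta]=\eta\big(h[0,t_-,\delta,t_+]-h[0,t_-,\delta,\delta]\big).$$
Both divided differences on the right are values of $h'''/6$ on $[t_-,t_+]$, and (11) follows again.

Thus $h[0,t_-,t_+]\le-\mu/4$. Linear interpolation between $t_-$ and $t_+$ now gives
$$\min_\pm h(t_\pm)\le\frac{t_+h(t_-)-t_-h(t_+)}{t_+-t_-}=h(0)+(\eta^2-\delta^2)\,h[0,t_-,t_+]\le f(z)-\frac{3\mu\eta^2}{16}.$$
So every such radius passes the test in step 6.

Let $\bar\eta$ be the number of the form $2^{-i}R$ in $(\eta_*/2,\eta_*]$. If $8\varrho\le\bar\eta$, some radius at least $\bar\eta$ is accepted, and $\Delta_k\ge\mu\eta_*^2/32$. Otherwise $\varrho>\eta_*/16$, and (9) gives $\Delta_k\ge\mu\eta_*^2/512$. In neither case is a radius below $\bar\eta$ tried. ∎

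### B. Proof of Theorem 3

The inequalities between objective values follow from (9), the choice of $\tilde z$ and the descent of the sweep. The bound on the distance by $g_k$ follows from Lemma 1. It remains to bound $g_k$. Put
$$a_t=\frac{f_\mu(x_t)-f_\mu(x_K)}L,\qquad\delta_t=\|x_t-x_K\|^2-\|x_{t-1}-x_K\|^2,\qquad\rho_t=\frac1{\gamma_t}.$$
Since the phase succeeds, (8) holds with $u=x_t$ and with $u=x_K$. Using $2\langle x_t-x_K,v_t\rangle=\delta_t+\|v_t\|^2$, these two inequalities become
$$a_{t+1}\le a_t+\beta_t^2\|v_t\|^2-\|v_{t+1}\|^2,$$
$$a_{t+1}\le\beta_t\delta_t-\delta_{t+1}+(\beta_t+\beta_t^2)\|v_t\|^2.$$

For $t\ge1$ define
$$E_t=a_t+(1-\rho_{t-1})\|v_t\|^2+\rho_{t-1}\delta_t.$$
Add the two inequalities with weights $1-\rho_t$ and $\rho_t$. For $t=0$ this gives $E_1\le(1-\rho_0)a_0$. For $t\ge1$, the identity $\rho_t\beta_t=(1-\rho_t)\rho_{t-1}$ gives
$$E_{t+1}\le(1-\rho_t)\big(E_t-\kappa_t\|v_t\|^2\big),\qquad\kappa_t=\frac{\gamma_{t-1}^2-2\gamma_{t-1}-\gamma_t^2+\gamma_t}{\gamma_{t-1}^2}.\tag{12}$$

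Let $m=K-t\ge1$. Then $\gamma_{t-1}=\gamma_t+\frac12+\nu$, where $\nu=2(\sqrt{m+1}-\sqrt m)\ge1/\sqrt{m+1}$. Also $2\gamma_t-1=m+4\sqrt m+3\ge4\sqrt{m+1}$. The numerator of $\kappa_t$ is therefore
$$\nu(2\gamma_t-1)+\nu^2-\tfrac34\ge3.$$

We have $a_K=0$, $\delta_K=-\|v_K\|^2$ and $\gamma_{K-1}=9/2$, so $E_K=\frac59\|v_K\|^2$. If $K\ge2$, then $\gamma_{K-2}<6$, so $(1-\rho_{K-1})\kappa_{K-1}\ge1/16$. If $K=1$, then $v_{K-1}=0$. Iterating (12) gives, in both cases,
$$\|v_K\|^2+\|v_{K-1}\|^2\le16a_0\prod_{t=0}^{K-1}(1-\rho_t).$$
Moreover,
$$\sum_{t=0}^{K-1}\rho_t\ge\int_1^{K+1}\frac{2\,dx}{(2+\sqrt x)^2}\ge\log\frac{K^2}{81}-\frac83,$$
so the product is at most $1200/K^2$. By (9) and the choice of $\tilde z$, we have $0\le La_0\le\Delta_k$ and $\mu\|x_K-z\|^2\le2\Delta_k$. Finally,
$$\|\nabla f_\mu(x_K)\|\le4L\|x_K-y_{K-1}\|\le4L\big(\|v_K\|+\|v_{K-1}\|\big).$$
Therefore
$$g_k^2\le2\|\nabla f_\mu(x_K)\|^2+2\mu^2\|x_K-z\|^2\le(64\cdot16\cdot1200+4)\frac{L\Delta_k}{K^2}\le\frac{c_0L\Delta_k}{K^2}.\qquad∎$$

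### C. Proof of Theorem 4

Fix an epoch and write $G=G_j$. By Theorem 3, each doubling iteration satisfies
$$\Delta_k\ge\frac{K_k^2G^2}{c_0L}.\tag{13}$$
The horizon starts at $1$. For each power of two $K$, the moves $K\to2K$ and $2K\to K$ therefore alternate, beginning with the former. Match each halving $2K\to K$ with the latest preceding doubling $K\to2K$.

Since $J$ is bounded below, (13) allows only finitely many doublings. Hence the epoch is finite. Let $\bar K$ be the horizon of its closing iteration. The unmatched iterations are the closing one and exactly one doubling at each power of two below $\bar K$.

If $\bar K>1$, assign the closing iteration to the unmatched doubling at $\bar K/2$. Then every non-doubling iteration, except a closing one with $\bar K=1$, is assigned to its own doubling with half its horizon. Summing (13) proves (4).

The unmatched iterations have total work $2\bar K-1$. By (13), this is at most $1+4\sqrt{c_0LD_j}/G$.

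A matched pair with horizons $K$ and $2K$ has work $3K$. For $q\ge3$, its decrease is at least $X+Y$, where
$$X=\frac{K^2G^2}{c_0L},\qquad Y=\frac{L\eta_1^2}{512}(2K)^{-2q/(q-2)}.$$
Since $\sigma-\frac{2q}{q-2}(1-\frac\sigma2)=1$, we have
$$X+Y\ge X^{\sigma/2}Y^{1-\sigma/2}\ge cKG^\sigma L^{1-\sigma}\eta_1^{2-\sigma}.$$
For $q=2$, the decrease is at least $X\ge KG^2/(c_0L)$. In either case, the work of the pair is at most $AG^{-\sigma}$ times its decrease. Summing over the pairs proves (5).

For (6), sum (5) up to the first epoch with $G_j\le\varepsilon$. That epoch has $G_j>\varepsilon/2$, and its closing iteration supplies the required point. ∎

### D. Proof of Theorem 5

Let $\ell_k=8K_k\sqrt{\Delta_k/L}$. By Theorem 2(i), all points of $\mathcal C_k\cup\{z^{k+1}\}$ are within $\ell_k$ of $z^k$. The Cauchy–Schwarz inequality and (4) give
$$\sum_{k\in I_j}\ell_k\le8\sqrt{\frac{D_j}L}\sqrt{1+\frac{5c_0LD_j}{G_j^2}}\le c\Big(\frac{G_j}L+\frac{D_j}{G_j}\Big).\tag{14}$$

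Let $J^*=\lim_kJ(z^k)$, and let $r_j$ be the value of $J-J^*$ at the start of epoch $j$. Thus $D_j=r_j-r_{j+1}$. For $j\ge1$, let $\zeta_j$ be the point $\hat z^k$ of the iteration that closes epoch $j-1$. Theorem 3 gives
$$\operatorname{dist}(0,\partial J(\zeta_j))\le2G_j,\qquad r_j\le J(\zeta_j)-J^*\le r_{j-1}.\tag{15}$$

If some $r_j$ is zero, then $\ell_k=0$ for all large $k$. Otherwise apply Proposition 1 to the set of cluster points of $(\zeta_j)$. This set is compact, and $J=J^*$ on it because $J$ is continuous on the closed set $\Omega$. Since $\phi'$ is nonincreasing, (15) gives $2G_j\phi'(r_j)\ge1$ for large $j$. By concavity,
$$\frac{D_j}{G_j}\le2\phi'(r_j)(r_j-r_{j+1})\le2\big(\phi(r_j)-\phi(r_{j+1})\big).$$
The right side of (14) is therefore summable.

In both cases $\sum_k\ell_k<\infty$. Hence $z^k$ has finite length and converges to some $z^*$, as do the points of $\mathcal C_k$. In particular $\zeta_j\to z^*$. By (15) and the closedness of the limiting subdifferential, $0\in\partial J(z^*)$. The last assertion follows by passing to the limit in the sweep, because $P_{s_i}$ has a closed graph. ∎

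### E. Proof of Theorem 6

If some $r_j$ is zero, the sequence is eventually constant and all assertions about asymptotic rates hold. Otherwise, since $\zeta_j\to z^*$, inequalities (2) and (15) give, for large $j$,
$$r_j^{1-\theta}\le2CG_j.\tag{16}$$

(i) For $\theta=1$, inequality (16) contradicts $G_j\to0$.

(ii) For large $j$ we have $r_j\le1$, so (16) gives $D_j\le r_j\le4C^2G_j^2$. By (5), the work in epoch $j$ is at most
$$1+8C\sqrt{c_0L}+4AC^2G_j^{2-\sigma}.$$
This is bounded in $j$, and its last term is summable when $q\ge3$. In that case $N_k\le(1+8C\sqrt{c_0L})j+O(1)$ for $k\in I_j$. Both claims now follow from $J(z^k)-J^*\le r_j=O(4^{-j})$.

(iii) Put $a=1/(1-\theta)\in(1,2)$. Then $D_j\le r_j\le(2CG_j)^a$. By (5), the work in epoch $j$ is
$$O\big(1+G_j^{a/2-1}+G_j^{a-\sigma}\big)=O\big(G_j^{-a/\alpha}\big),$$
because $a/\alpha=\max\{1-a/2,\ \sigma-a\}>0$. Summing this geometric sequence gives $N_k=O(G_j^{-a/\alpha})$ for $k\in I_j$. Hence
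$$J(z^k)-J^*\le r_j=O(G_j^a)=O(N_k^{-\alpha}).$$
By (14) and the identity $a-1=a\theta$,
$$\|z^k-z^*\|=O\Big(\sum_{i\ge j}(G_i+G_i^{a-1})\Big)=O(G_j^{a\theta})=O(N_k^{-\alpha\theta}).$$

Finally, suppose the inequality relative to $\min J$ holds on all of $\mathcal L$. Applying it at the critical point $z^*$ gives $J^*=\min J$. Then (16) holds for all $j\ge1$ by (15), and for $j=0$ because $\|\nabla H(z^0)\|\le G_0$. All the constants in (iii) then depend only on $L,R,M,C,\theta$. ∎

### F. Proof of Theorem 7

(i) The identity $\log(1+e^{-t})=\log2-t/2+\log\cosh(t/2)$ gives
$$\bar H:=H-2\log2=\tfrac12(w_1-w_2)^2+\psi(w_1w_2,b),$$
$$\psi(t,b)=\log\cosh\tfrac{t+b}2+\log\cosh\tfrac{t-b}2.$$
The function $\psi$ is convex and nonnegative, and vanishes only at the origin. Therefore
$$\langle\nabla H(z),(w_1,w_2,2b)\rangle\ge2\bar H(z),$$
and so $\bar H(z)\le\|z\|\,\|\nabla H(z)\|$. Thus $0$ is the only critical point.

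Near $0$ we have $\psi(t,b)\ge c(t^2+b^2)$. Since $\|z\|^2=(w_1-w_2)^2+2w_1w_2+b^2$, this gives
$$\bar H(z)\ge c\|z\|^4\quad\text{near }0.\tag{17}$$
Hence (2) holds with $\theta=1/4$, and Theorems 5 and 6 prove (i).

(ii) The bias remains zero, because $\partial_b\psi(t,0)=0$. For $i=1,2$, the inverse step sizes of [1] are
$$\tau_i=\gamma\big(2\sqrt2(1+|w_{3-i}|)^2+1\big),\qquad\gamma>1.$$
They exceed the block Lipschitz constants $1+w_{3-i}^2/2$, so $H$ does not increase. All iterates therefore stay in a neighborhood of $0$ that shrinks to $\{0\}$ as $\delta\to0$. The constants below are independent of small $\delta$.

Write $v^k=z^k-z^{k-1}$, $y^k=z^k+\beta_kv^k$, $e_k=w_1^k-w_2^k$ and $\tilde e_k=e_k+\beta_k(e_k-e_{k-1})$. Let $\tau=\gamma(2\sqrt2+1)$ and $\omega=(1-1/\tau)^2\in(0,1)$. On the plane $b=0$, the two partial derivatives of $H$ in $w$ are $\pm(w_1-w_2)+O(\|w\|^3)$. One sweep thus gives
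$$e_{k+1}=\omega\tilde e_k+O\big(\|y^k\||\tilde e_k|+\|y^k\|^3\big),\qquad\|z^{k+1}-y^k\|=O\big(|\tilde e_k|+\|y^k\|^3\big).$$

Define $Q_k\ge0$ by $Q_k^2=(1-\omega)e_k^2+(e_k-e_{k-1})^2$. For the unperturbed recursion $e_{k+1}=\omega\tilde e_k$, expansion gives
$$Q_{k+1}^2=Q_k^2-(1-\omega\beta_k^2)(e_k-e_{k-1})^2-\omega(1-\omega)^2\tilde e_k^2.$$
This is less than $Q_k^2$ unless $Q_k=0$. By compactness, the unperturbed recursion contracts this norm by a factor $\vartheta<1$, uniformly in $\beta_k\in[0,1]$. For the actual recursion we obtain
$$Q_{k+1}\le\big(\vartheta+O(\|y^k\|)\big)Q_k+O(\|y^k\|^3),$$
$$\|v^{k+1}\|\le\beta_{\max}\|v^k\|+O(Q_k+\|y^k\|^3).$$

Put $W_k=Q_k+\iota\|v^k\|$ with a small fixed $\iota>0$. Since $\|y^k\|^3\le4\|z^k\|^3+4\|v^k\|^3$, there are $\vartheta'\in(0,1)$ and $B>0$ such that, for small $\delta$,
$$W_{k+1}\le\vartheta'W_k+B\|z^k\|^3.$$

Let $B'=2B/(1-\vartheta')$. We claim that $W_k\le B'\|z^k\|^3$ for all $k$. This holds at $k=0$, where $W_0=0$. If it holds at $k$, then $W_{k+1}\le\frac{1+\vartheta'}2B'\|z^k\|^3$, and hence
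$$\|z^{k+1}\|\ge\|z^k\|\big(1-B'\|z^k\|^2/\iota\big).\tag{18}$$
For small $\delta$, the cube of the last factor is at least $(1+\vartheta')/2$. This completes the induction.

Now (18) gives $\|z^{k+1}\|^{-2}\le\|z^k\|^{-2}+O(1)$. Thus $\|z^k\|^{-2}=O(k)$ as $k\to\infty$, and (17) proves (ii). ∎

### G. Proof of Theorem 8

The scalar chain and the rotation argument come from [21]. The idea of replacing each link by a block that is read only through its final coordinates is due to Zhou [18]. We need, in addition, a gradient inequality on the whole level set.

*Step 1: The scalar chain.* Let either $\chi=1$ and $T\ge2$ be even, or $\chi=0$ and $T=2$. With $u_0=1$, define
$$\Upsilon(t)=\frac{t^4}4-\frac{t^3}3+\frac1{12}=\frac{(t-1)^2(3t^2+2t+1)}{12},$$
$$\Phi(u)=\frac12\sum_{i=1}^T(u_i-u_{i-1})^2+\chi\sum_{i=1}^T\Upsilon(u_i).$$
We claim that
$$\|u-\mathbf1\|^2\le18\Phi(u),\qquad\|\nabla\Phi(u)\|^2\ge\min\{2^{-26},\Phi(u)/18\}.\tag{19}$$
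The first inequality follows from $\Upsilon(t)\ge(t-1)^2/18$ when $\chi=1$, and directly when $\chi=0$ and $T=2$. Given the first, the second holds wherever $\langle\nabla\Phi(u),u-\mathbf1\rangle\ge\Phi(u)$. This condition always holds when $\chi=0$. When $\chi=1$, it holds if all $u_i\ge1/2$, because $(t-1)\Upsilon'(t)=t^2(t-1)^2\ge\Upsilon(t)$ for $t\ge1/2$.

It remains to exclude the case where $\chi=1$, $\|\nabla\Phi(u)\|<2^{-13}$ and some $u_i<1/2$. Put $\pi_i=u_i-u_{i-1}$ and $\pi_{T+1}=0$. Then $\partial_i\Phi=\pi_i-\pi_{i+1}+\Upsilon'(u_i)$, so
$$\pi_{i+1}\le\pi_i+\Upsilon'(u_i)+2^{-13}.$$
Take the first $i$ with $u_i<1/2$. Both $\pi_i$ and $\Upsilon'(u_i)$ are nonpositive. If $u_i\le1/4$, then $\pi_i\le-1/4$, and otherwise $\Upsilon'(u_i)\le-1/32$. Since $\Upsilon'\le0$ on $(-\infty,1]$, induction gives
$$\pi_{i+l}\le-\tfrac1{32}+l\,2^{-13}\le-\tfrac1{64}\qquad(1\le l\le128).$$
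These indices cannot reach $T+1$, because $\pi_{T+1}=0$. Hence $u_{i+128}<-1$. At an index $i'$ where $u$ is smallest, we have $\pi_{i'}\le0\le\pi_{i'+1}$, so $\partial_{i'}\Phi\le\Upsilon'(u_{i'})\le-2$. This contradiction proves (19).

*Step 2: Slowing each link.* Fix an integer $m\ge1$. Let $x=(u_1,x_2,\dots,x_T)$, with $u_1\in\mathbb R$ and $x_i\in\mathbb R^{2m}$. For $i\ge2$ and $1\le l\le2m$, define the linear functions
$$u_i=\frac1{\sqrt m}\sum_{l'=m+1}^{2m}x_{i,l'},\qquad x_{i,0}=\frac{u_{i-1}}{\sqrt m},\qquad\xi_{i,l}=m(x_{i,l}-x_{i,l-1}).$$
The functionals $u_1,\dots,u_T$ are orthonormal, and $\|\xi\|\le3m\|x\|$. Summing increments gives
$$u_i-u_{i-1}=\langle\omega,\xi_i\rangle,\qquad\omega_l=m^{-3/2}\min\{m,2m-l+1\},\qquad1\le\|\omega\|^2\le2.$$
Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $\omega$, and set
$$F(x)=\frac12(u_1-1)^2+\frac{\|\omega\|^2}2\|\xi\|^2+\chi\sum_{i=1}^T\Upsilon(u_i)=\Phi(u)+\frac{\|\omega\|^2}2\|\xi^\perp\|^2.$$

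We have
$$\|x_i\|\le\sqrt2|u_{i-1}|+2\|\xi_i\|,\qquad\|\xi_i\|\le|u_i-u_{i-1}|+\|\xi_i^\perp\|.$$
The linear map $x\mapsto(u,\xi^\perp)$ acts between spaces of equal dimension. By these bounds it is bijective, and its inverse has norm at most an absolute constant. Thus $\min F=0$, and also $F(0)\le T$. By (19) and the chain rule,
$$\|\nabla F(x)\|^2\ge cF(x)/T\quad\text{and}\quad\|x\|\le c\sqrt T\qquad\text{whenever }F(x)\le T.\tag{20}$$

Arrange the coordinates in layers. The first layer is $\{u_1\}$. Each block $i\ge2$ then contributes the singletons $\{x_{i,1}\},\dots,\{x_{i,m}\}$, followed by one layer containing its last $m$ coordinates.

Since $\Upsilon'(0)=0$, if $x$ is supported on the first $l$ layers, then $\nabla F(x)$ is supported on the first $l+1$. The functional $u_i$ depends only on layer $1+(i-1)(m+1)$. So a point supported on the first $mT/2$ layers has $u_i=0$ for all $i>T/2$. For either value of $\chi$, such a point satisfies $F(x)\ge T/24$.

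*Step 3: Scaling.* If $\theta\ge1/4$, take $\chi=0$, $T=2$ and $m=N$. If $\theta<1/4$, take
$$\chi=1,\qquad\kappa=\frac{1-4\theta}{1-\theta},\qquad m=\lceil N^{1/(1+\kappa)}\rceil,\qquad T=2\lceil m^\kappa\rceil.$$
In both cases $mT/2\ge N$. Put
$$\epsilon=(Tm^2)^{-1/(1-2\theta)},\qquad s=m\sqrt{\epsilon/T},\qquad H_0(x)=\frac\epsilon TF(x/s).$$

For $\theta\ge1/4$, we have $\epsilon=(2N^2)^{-1/(1-2\theta)}$. For $\theta<1/4$, the bound $T\le4m^\kappa$ gives
$$\epsilon\ge\tfrac1{16}m^{-3/(1-\theta)},\qquad(ms)^2=m^4\epsilon/T\ge\tfrac1{64}.$$
Since $1+\kappa=(2-5\theta)/(1-\theta)$, we obtain $\epsilon\ge c_\theta N^{-\alpha}$ in both cases.

We have $H_0(0)\le\epsilon\le1$ and $s\le m\sqrt\epsilon\le\epsilon^\theta\le1$. By (20), on $\{H_0\le\epsilon\}$,
$$\|\nabla H_0\|^2\ge c\,\epsilon^{1-2\theta}H_0,\qquad\|x\|\le c.\tag{21}$$
The linear part of $H_0$ has norm $s/m^2\le1$, and its quadratic part has Hessian of norm at most $19$. Its cubic and quartic parts are
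$$\chi\sum_{i=1}^T\Big(\frac{u_i(x)^4}{4m^2s^2}-\frac{u_i(x)^3}{3m^2s}\Big).$$
These also have norms bounded by absolute constants, since the $u_i$ are orthonormal and $ms\ge1/8$ when $\chi=1$.

*Step 4: Arbitrary deterministic methods.* Let $d'$ be the dimension of $x$. For a matrix $U$ with $d'+N+1$ rows and $d'$ orthonormal columns, set
$$H(z)=H_0(U^\top z)+\tfrac12\|z-UU^\top z\|^2.$$
The gradients of the two terms are orthogonal, so (21) also holds for $H$ on $\{H\le\epsilon\}$. On this set $\epsilon^{1-2\theta}H\ge H^{2-2\theta}$, which proves (ii). The bounds on the level set and on the homogeneous parts give Assumption 1(i) and (ii) with absolute constants. Polynomials have the KŁ property, so (i) holds.

We choose $U$ while the method runs. On receiving the $l$-th query $z_l$, choose the columns of layer $l$ orthogonal to all earlier columns and to $z_1,\dots,z_l$. After the output, choose the remaining columns orthogonal to all earlier columns, all queries and $z_{\rm out}$. The ambient dimension permits these choices.

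Then $U^\top z_l$ is supported on the first $l-1$ layers. By Step 2, the answer at $z_l$ depends only on columns already chosen, so all answers agree with the final $H$. The vector $U^\top z_{\rm out}$ is supported on the first $N\le mT/2$ layers. Therefore $H(z_{\rm out})-\min H\ge\epsilon/24$, which proves (iii). ∎
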